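# THE DIMENSION OF CYLINDERS SEPARATING $m$ CONVEX SETS IN $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasaki proved that, in the non-degenerate case, the length of a shortest network joining three convex sets in $R^n$ is the largest width of a separating cylinder with a two-dimensional base. We show that for $m\ge3$ convex sets, the least base dimension that gives strong duality for all families in all $R^n$ is exactly $(m-1)(2m-5)!!$. The lower bound is attained by pairwise disjoint polytopes for which every full Steiner topology is optimal. We also estimate the worst ratio of primal to dual value for each base dimension $d$. It is infinite for $d<m-1$. Otherwise it equals $s=\max\{2,\,m\,d^{-1/m}\}$ up to constants and powers of $\log s$.

**Key words.** duality theorem, separating cylinder, Steiner network, orthogonal projection, duality gap

**AMS subject classifications.** 90C46, 52A20, 05C05

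## 1. Introduction

The shortest network problem for convex sets asks for a network of least length that meets each of $m\ge 3$ non-empty closed convex sets $C_1,\dots,C_m\subset R^n$. Write $L(X)$ for the length of a Steiner minimal tree on the points $X=(X_1,\dots,X_m)$. The problem is

$$(P)\qquad \text{Minimize } L(X)\quad\text{subject to } X_i\in C_i\ \ (i=1,\dots,m),$$

and we denote its infimum by $L(C)$.

For $m=3$ and $n=2$, this problem arises from three-phase partitions, and Kawasaki [6] found a dual problem in terms of separating triangles. In [7] he passed to $R^n$. For three sets with non-empty interior and a non-degenerate minimizer, he proved that $L(C)$ is the largest width of a separating triangular cylinder. Thus, however large $n$ is, optimality can be certified in a single two-dimensional projection.

We ask how many dimensions such a certificate needs for $m$ sets. The natural guess is $m-1$. This suffices when the sets are points. It also suffices when the topology of the network is prescribed, by the convex duality that Ivanov and Tuzhilin [5] formulated for points as a generalized Maxwell formula. The correct answer, however, is

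$$(m-1)(2m-5)!!=2,\ 9,\ 60,\ 525,\ \dots\qquad(m=3,4,5,6,\dots).$$

So every topology may require $m-1$ dimensions of its own (Theorem 4.3).

Allowing a duality gap saves little. In the worst case, bases of dimension $2^m$ still lose a factor of order at least $m/(\log m)^{7/2}$. To guarantee any fixed ratio one needs dimension at least $(cm)^m$, with $c>0$ depending only on the ratio (Theorem 5.1). We know of no earlier lower bounds of this kind.

Section 2 recalls Steiner topologies and the duality for a fixed topology. Section 3 constructs a primal problem in which all topologies are optimal. Section 4 defines the dual problem and determines the exact dimension. Section 5 treats smaller dimensions.

Our notation is as follows. We put $[m]=\{1,\dots,m\}$ and write $1_I$ for an indicator vector, $e_i$ for a standard basis vector, $M^*$ for a transpose, and $P_N$ for the orthogonal projection onto a subspace $N$. For $m$-tuples of vectors, $\xi(I):=\sum_{i\in I}\xi_i$ and $\langle\xi,X\rangle:=\sum_i\xi_i\cdot X_i$. Logarithms are natural.

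## 2. Preliminaries

Let $\mathcal F$ be a family of subsets of $[m]$ whose indicator vectors, together with $1_{[m]}$, span $R^m$. In any Euclidean space, define a seminorm on $m$-tuples and a set of dual tuples by

$$\|X\|_{\mathcal F}:=\min\Big\{\sum_{I\in\mathcal F}\|v_I\|\ \Big|\ X_i=v_0+\sum_{I\in\mathcal F,\ I\ni i}v_I\ \ (i\in[m])\Big\},\tag{2.1}$$

$$\Xi_{\mathcal F}:=\{\xi\mid \xi([m])=0,\ \|\xi(I)\|\le1\ \ (I\in\mathcal F)\}.$$

The next lemma is standard convex duality. For points and trees it is the formula of [5]; compare also the constant calibrations in [9].

**Lemma 2.1.** *We have $\langle\xi,X\rangle\le\|X\|_{\mathcal F}$ for all $\xi\in\Xi_{\mathcal F}$. For non-empty convex sets $C_i$,*

$$\inf\{\|X\|_{\mathcal F}\mid X_i\in C_i\}=\max_{\xi\in\Xi_{\mathcal F}}\ \sum_{i=1}^m\inf_{Y\in C_i}\xi_i\cdot Y.\tag{2.2}$$

*Proof.* If $\xi([m])=0$, then $\langle\xi,X\rangle=\sum_I\xi(I)\cdot v_I$. This gives the first assertion and "$\ge$" in (2.2).

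Let $\lambda$ be the left side. If $\lambda=0$, take $\xi=0$. Otherwise separate the open convex set $\{\|X\|_{\mathcal F}<\lambda\}$ from $\prod C_i$. After scaling, we obtain $\xi$ with $\langle\xi,X\rangle\le\|X\|_{\mathcal F}$ for all $X$, and $\langle\xi,X\rangle\ge\lambda$ on $\prod C_i$. Testing the first inequality on representations (2.1) with a single non-zero vector shows that $\xi\in\Xi_{\mathcal F}$. □

A *topology* is a tree with leaves labelled by $[m]$ whose other vertices are unlabelled and have degree three. The set $\mathcal T$ of topologies has

$$t_m:=(2m-5)!!=1\cdot3\cdots(2m-5)$$

elements. Root $T\in\mathcal T$ at the leaf $m$. The set of leaves below an edge is a *cluster*. There are $2m-3$ clusters, and the largest is $[m-1]$. Each cluster $I$ with $|I|\ge2$ is the disjoint union of two children $I'$ and $I''$.

When $\mathcal F$ is the family of clusters of $T$, we write $\|X\|_T$ and $\Xi_T$. The $v_I$ in (2.1) are then the edge vectors of a network with topology $T$, where zero edges are allowed. It is classical [4] that

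$$L(X)=\min_{T\in\mathcal T}\|X\|_T.\tag{2.3}$$

A depth-first traversal lists the leaves as $\tau_1,\dots,\tau_m$ so that every cluster is an interval of the list. We call this a *planar order* of $T$. Each $v_I$ occurs in at most two consecutive differences, so

$$\sum_{k=1}^{m-1}\|X_{\tau_{k+1}}-X_{\tau_k}\|\le2\|X\|_T.\tag{2.4}$$

## 3. A primal problem in which every topology is optimal

We first attach a network and a dual tuple to each topology. Every junction of the network opens a new orthogonal direction, as in the trees of Chung and Gilbert [3]. The key point is that the resulting determinant does not depend on the topology.

**Lemma 3.1.** *There are $m$-tuples $\zeta^T$ and $Z^T$ in $R^{m-1}$, for $T\in\mathcal T$, with the following properties.*

1. *$\zeta^T\in\Xi_T$, and $\zeta^T_1,\dots,\zeta^T_{m-1}$ form a basis.*
2. *$Z^T_m=0$, and $Z^T_1,\dots,Z^T_{m-1}$ form a basis. The points $Z^T_i$ are joined by a network with topology $T$, length one, and no zero edge.*
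3. *$\langle\zeta^T,Z^U\rangle\ge1$ for all $T,U\in\mathcal T$, with equality if and only if $T=U$.*

*Proof.* For a cluster $I$ of $T$, put $\ell_I=2/3$ if $|I|=1$ or $I=[m-1]$, and $\ell_I=1/3$ otherwise. Then $\sum_I\ell_I=m-1$. Define a square matrix of order $m-1$ by

$$M_T:=\sum_I\ell_I1_I1_I^*.$$

Let $F_T$ be the square matrix whose columns are $f_0:=1_{[m-1]}$ and the $m-2$ vectors $f_I:=(1_{I'}-1_{I''})/\sqrt3$ with $|I|\ge2$. Summing the identities

$$f_If_I^*=\tfrac23\big(1_{I'}1_{I'}^*+1_{I''}1_{I''}^*\big)-\tfrac131_I1_I^*$$

and adding $f_0f_0^*$ gives $F_TF_T^*=M_T$.

The columns of $F_T$ arise from the standard basis by $m-2$ replacements $(1_{I'},1_{I''})\mapsto(1_I,f_I)$, made from the leaves upward. Each multiplies the absolute determinant by $2/\sqrt3$. Hence

$$\det M_T=(4/3)^{m-2}\qquad\text{for every }T.\tag{3.1}$$

Put $S:=M_T^{-1/2}$. The columns of $SF_T$ are orthonormal. We claim that $S1_I$ is a unit vector in the span of $Sf_0$ and the $Sf_J$ with $J\supsetneq I$. This holds for $I=[m-1]$. It passes from $I$ to its children, because their indicator vectors are $\frac121_I\pm\frac{\sqrt3}2f_I$.

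For $i<m$, define

$$\zeta_i^T:=Se_i,\qquad Z_i^T:=\frac{M_T^{1/2}e_i}{m-1}=\sum_{I\ni i}\frac{\ell_I}{m-1}S1_I.$$

Put $\zeta^T_m:=-\sum_{i<m}\zeta^T_i$ and $Z^T_m:=0$. The claim gives properties 1 and 2.

Finally,

$$\langle\zeta^T,Z^U\rangle=\frac1{m-1}\operatorname{tr}\big(M_T^{-1/2}M_U^{1/2}\big).$$

The matrix on the right is similar to a positive definite matrix, and its determinant is one by (3.1). The arithmetic–geometric mean inequality shows that the expression is at least one, with equality exactly when $M_T=M_U$.

It remains to see that $M_T$ determines $T$. The clusters containing $i$ form a chain with positive weights. So the smallest cluster containing $i$ and $j$ is $\{k\mid M_T(i,k)\ge M_T(i,j)\}$, and every cluster arises in this way. □

The following construction will be used twice. Let $E$ be a Euclidean space, and suppose that a tuple $\xi^T\in\Xi_T$ in $E$ is given for each $T$. Form the orthogonal sum of $E$ and $t_m$ copies of $R^{m-1}$, and let $\iota_T$ be the inclusion of the copy indexed by $T$. For $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$, put

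$$\eta_i^T:=\alpha\xi_i^T+\beta\,\iota_T\zeta_i^T,\qquad H_i:=\{Y\mid\eta_i^T\cdot Y\ge1/m\ \ (T\in\mathcal T)\}.\tag{3.2}$$

Then $\eta^T\in\Xi_T$, and

$$\text{the vectors }\eta_i^T\ (i<m,\ T\in\mathcal T)\text{ are linearly independent.}\tag{3.3}$$

For each $i\in[m]$, the $t_m$ normals of $H_i$ are also independent. Thus $H_i$ has non-empty interior and contains a point at which all its constraints are equalities. If $X_i\in H_i$ for all $i$, then $\|X\|_T\ge\langle\eta^T,X\rangle\ge1$ for every $T$. Therefore

$$L(H)\ge1.\tag{3.4}$$

**Theorem 3.2.** *For every $m\ge3$ there are pairwise disjoint convex polytopes $C_1,\dots,C_m$, with non-empty interior in some $R^n$, such that $L(C)=1$ and the following holds. Every $U\in\mathcal T$ is the topology of a shortest network with no zero edge. Its leaves $X_i^U\in C_i$ can be chosen so that the $(m-1)t_m$ vectors $X^U_i-X^U_m$ $(i<m,\ U\in\mathcal T)$ are linearly independent.*

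*Proof.* Use (3.2) with $E=R^{m-1}\oplus R^{\mathcal T}$ and $\xi_i^T=(\zeta_i^T,0)$. Put

$$Y_i^U:=\alpha(Z_i^U,0)+\beta\,\iota_UZ_i^U.$$

This is an isometric image of $Z^U$, and $\langle\eta^U,Y^U\rangle=1$. For $T\ne U$ we have $\langle\eta^T,Y^U\rangle=\alpha^2\langle\zeta^T,Z^U\rangle$. By Lemma 3.1, we can fix $\alpha<1$ so that all these numbers are at least one.

For each $U$, choose a translation vector $z^U$ such that $X_i^U:=Y_i^U+z^U$ satisfies

$$\eta_i^T\cdot X_i^U=\frac1m\langle\eta^T,Y^U\rangle\qquad(i\in[m],\ T\in\mathcal T).$$

The equations with $i<m$ are solvable by (3.3), and those with $i=m$ follow by summation. The $R^{\mathcal T}$-component of $z^U$ does not enter the equations, so we take it to be $e_U$. Now $X^U_i\in H_i$, and the points of $X^U$ are joined by a network with topology $U$, length one, and no zero edge. The asserted independence is seen in the components $\beta\iota_UZ^U_i$.

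The sets $C_i^0:=\operatorname{conv}\{X_i^U\mid U\in\mathcal T\}$ are pairwise disjoint. Indeed, suppose $C_i^0$ and $C_j^0$ have a common point, with $i\neq j$. Its $R^{\mathcal T}$-component forces the same convex coefficients $c_U$ in both sets. Its other components then give $c_U(Z_i^U-Z_j^U)=0$ for every $U$, which is impossible.

For small $\delta>0$, the sets $C_i:=H_i\cap(C_i^0+[-\delta,\delta]^n)$ are therefore disjoint polytopes with non-empty interior. By (3.4), $L(C)\ge1$, so all the networks above are shortest. □

## 4. Duality theorem

We now allow cylinders with arbitrary convex walls and restrict only the dimension of the base.

**Definition 4.1.** *A cylinder with base space $N\subset R^n$ is specified by $m$ walls $K_i+N^\perp$, where $N$ is a linear subspace and the $K_i\subset N$ are non-empty closed convex sets. It separates $C_1,\dots,C_m$ if $C_i\subset K_i+N^\perp$ for all $i$. Its width is $L(K_1,\dots,K_m)$.*

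If $K_1,K_2,K_3$ are the outer half-planes of a triangle, this width is the smallest height of the triangle [7, Lemma 2.2]. So the definition includes Kawasaki's cylinders, with the same width. The dual problem is

$$(D_d)\qquad\text{Maximize the width of a separating cylinder with }\dim N\le d.$$

**Theorem 4.2.** (Weak duality) *The maximum is attained, and*

$$\max(D_d)=\max_{\dim N\le d}L(P_NC_1,\dots,P_NC_m)\le L(C).$$

*Proof.* For a given $N$, the best choice of $K_i$ is the closure of $P_NC_i$. Taking closures does not change the value, because $L(X)$ is continuous by (2.3). The value is an infimum of continuous functions of $P_N$. It is therefore upper semicontinuous on the compact set of orthogonal projections of rank at most $d$, and attains its maximum. The inequality holds because projections do not increase length. □

**Theorem 4.3.** (Strong duality and its exact dimension) *Let $m\ge3$.*

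1. *If $d\ge(m-1)(2m-5)!!$, then $\max(D_d)=L(C)$ for all non-empty closed convex sets $C_1,\dots,C_m$ in any $R^n$.*
2. *There are pairwise disjoint convex polytopes $C_1,\dots,C_m$, with non-empty interior in some $R^n$, such that $\max(D_d)<L(C)$ for every $d<(m-1)(2m-5)!!$.*

*Proof.* By Lemma 2.1, each $T$ has a tuple $\xi^T\in\Xi_T$ with $\langle\xi^T,X\rangle\ge L(C)$ for all feasible $X$. Let $N$ be the span of all the $\xi_i^T$. Each tuple has sum zero, so $\dim N\le(m-1)t_m$. For feasible $X$ and every $T$,

$$\|P_NX\|_T\ge\langle\xi^T,P_NX\rangle=\langle\xi^T,X\rangle\ge L(C).$$

This proves the first assertion.

For the second, take the sets of Theorem 3.2. If $\dim N<(m-1)t_m$, then some $X_i^U-X_m^U$ lies outside $N$. So does some edge vector of the shortest network with topology $U$. Projection strictly shortens that edge, and hence $L(P_NC)<1$. The conclusion follows from Theorem 4.2. □

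## 5. Extension to approximate duality

Let $\Gamma(m,d)$ be the supremum of $L(C)/\max(D_d)$ over all $n$ and all families of $m$ non-empty closed convex sets in $R^n$ with $L(C)>0$. A zero denominator gives the value $\infty$.

**Theorem 5.1.** *Let $m\ge3$. If $d<m-1$, then $\Gamma(m,d)=\infty$. If $d\ge m-1$ and $s:=\max\{2,\,m\,d^{-1/m}\}$, then*

$$c_1\frac{s}{(\log s)^{7/2}}\ \le\ \Gamma(m,d)\ \le\ c_2\frac{s}{(\log s)^{1/2}},\tag{5.1}$$

*where $c_1,c_2>0$ are absolute constants.*

For example, $\Gamma(m,\lceil m^{\theta m}\rceil)=m^{1-\theta+o(1)}$ for fixed $0<\theta\le1$.

*Proof of the upper bound.* Put $q:=\max\{1,\lfloor d^{1/m}/2\rfloor\}$ and $b:=5s$. Then $(m-1)q^m\le d$ and $\lceil m/q\rceil\le b$. There are at most $q^m$ ordered partitions of $[m]$ into possibly empty blocks $G_1,\dots,G_q$ of size at most $b$. For each of them let

$$\mathcal F_j:=\{G_1\cup\dots\cup G_{j-1}\cup J\mid\emptyset\ne J\subset G_j\},\qquad\mathcal F:=\bigcup_j\mathcal F_j.$$

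We first show that

$$L(X)\le\gamma\|X\|_{\mathcal F},\qquad\text{where }\gamma=O\big(b/\sqrt{\log b}\big).\tag{5.2}$$

Take an optimal representation (2.1), and put

$$\lambda_j:=\sum_{I\in\mathcal F_j}\|v_I\|,\qquad o_j:=v_0+\sum_{l>j}\sum_{I\in\mathcal F_l}v_I.$$

The set $\Omega_j:=o_j+\sum_{I\in\mathcal F_j}[0,v_I]$ lies within distance $\lambda_j$ of $o_j$. It contains $o_{j-1}$ and all $X_i$ with $i\in G_j$.

Sudakov's inequality [8, Theorem 3.18] states that points $z_1,\dots,z_k$ at mutual distances at least $\varepsilon$ satisfy $\varepsilon\sqrt{\log k}\le c_0\,\mathbb E\max_l g\cdot z_l$. Here $g$ is a standard Gaussian vector and $c_0$ is absolute. For points in $\Omega_j$, the expectation is at most $\lambda_j$. Thus, if $\lambda_j>0$ and $\varepsilon:=c_0\lambda_j\sqrt{2/\log b}$, a maximal $\varepsilon$-separated subset of $\Omega_j$ has at most $\sqrt b$ points.

Join $o_j$ to these points and to $o_{j-1}$, and join each $X_i$ with $i\in G_j$ to the nearest of these points. The cost is at most $(1+\sqrt b)\lambda_j+b\varepsilon$. Nothing is needed when $\lambda_j=0$. Summing over $j$ proves (5.2).

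By Lemma 2.1, there is now $\xi^{\mathcal F}\in\Xi_{\mathcal F}$ with $\langle\xi^{\mathcal F},X\rangle\ge L(C)/\gamma$ for all feasible $X$. The vectors of all these tuples span a subspace $N$ of dimension at most $d$.

Given a feasible $X$, take a planar order of an optimal topology for $P_NX$, and cut it into $q$ consecutive blocks of size at most $b$. The resulting $\mathcal F$ contains every non-empty initial segment of the order. Hence $\|P_NX\|_{\mathcal F}$ is at most the length of the path through the points $P_NX_i$ in that order. By (2.4),

$$L(C)/\gamma\le\langle\xi^{\mathcal F},P_NX\rangle\le\|P_NX\|_{\mathcal F}\le2L(P_NX).$$

Thus $\Gamma(m,d)\le2\gamma$. □

For the lower bound, we need a random short network that each single dual tuple rarely excludes. The next lemma shows that this defeats every subspace of small dimension. Its proof uses Auerbach's device of choosing a basis of maximal determinant.

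**Lemma 5.2.** *Let $H_1,\dots,H_m$ be given by (3.2) with $\alpha=\beta=1/\sqrt2$, and consider $(D_d)$ for these sets.*

1. *If $d<m-1$, then $\max(D_d)=0$.*
2. *Let $d\geq 1$ and $\Lambda>0$. Let $X$ be a random $m$-tuple in $E$ with finitely many values, all satisfying $L(X)\le1$. Suppose that, for every $T$, we have $\langle\xi^T,X\rangle\ge0$ always and*
$$\Pr\{\langle\xi^T,X\rangle<\Lambda\}\le\frac1{2d}.$$
*Then $\max(D_d)\le2\sqrt2/\Lambda$. In particular, $\Gamma(m,d)\ge\Lambda/3$.*

*Proof.* Fix $N$ with $\dim N\le d$, and put

$$\mathcal A:=\Big\{a\in R^{\mathcal T}\ \Big|\ \sum_Ta_T\eta_i^T\in N\text{ for all }i\Big\}.$$

By (3.3), $N$ contains $m-1$ independent isomorphic images of $\mathcal A$. So $(m-1)\dim\mathcal A\le d$.

For any $U\in\mathcal T$, apply Lemma 2.1 in $N$ to the sets $P_NH_i$. It gives $\omega\in\Xi_U$ with all $\omega_i\in N$ and

$$L(P_NH)\le\sum_i\inf_{Y\in H_i}\omega_i\cdot Y.$$

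Each infimum is finite, so Farkas' lemma gives $\omega_i=\sum_Ta_{i,T}\eta_i^T$ with $a_{i,T}\ge0$. Since $\sum_i\omega_i=0$, (3.3) forces $a_{i,T}=a_T$ to be independent of $i$. Hence $a\in\mathcal A$. Each infimum equals $\frac1m\sum_Ta_T$, and therefore

$$L(P_NH)\le|a|:=\sum_Ta_T.\tag{5.3}$$

Let $\Pi$ be the compact set of probability vectors in $\mathcal A$. If $\Pi$ is empty, (5.3) gives $L(P_NH)=0$. This proves the first assertion.

Otherwise choose a basis $a^1,\dots,a^k\in\Pi$ of the span of $\Pi$ with maximal absolute determinant. By Cramer's rule, every member of $\Pi$ has coefficients in $[-1,1]$ in this basis. It is therefore bounded coordinatewise by $\mu:=\sum_ja^j$, whose total mass is $k\le d$.

By averaging, $X$ has a value for which the set $\{T\mid\langle\xi^T,X\rangle<\Lambda\}$ has $\mu$-mass at most $1/2$. Fix this value, choose $U$ with $\|X\|_U\le1$, and take $\omega$ and $a$ for this $U$. Since $a\le|a|\mu$, we obtain

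$$1\ge\langle\omega,X\rangle=\frac1{\sqrt2}\sum_Ta_T\langle\xi^T,X\rangle\ge\frac{\Lambda|a|}{2\sqrt2}.$$

Now use (5.3) and (3.4). □

We also need two families of sets with many disjoint pairs, but no large subfamilies that are nearly disjoint from each other. Random sets of square-root size play a similar role in the set disjointness bound of Babai, Frankl and Simon [1].

**Lemma 5.3.** *Let $W$ be a sufficiently large integer, let $r:=\lceil100\log W\rceil$, and let $w$ be an integer with $r\le w\le W$. There are $r$-element subsets $A_1,\dots,A_{W^2}$ and $B_1,\dots,B_w$ of $[r]\times[r]$ such that:*

1. *each $A_i$ is disjoint from $B_b$ for at least $w/8$ indices $b$;*
2. *if $A$ is the union of $r$ sets $A_i$ with distinct indices, then $|A\cap B_b|<r/4$ for fewer than $r$ indices $b$.*

*Proof.* We use the bounded differences inequality [10]. If changing any one of $k$ independent variables changes a function by at most one, then the function lies at least $u$ below its mean with probability at most $e^{-2u^2/k}$.

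Form every set by choosing one uniform element from each row, with all choices independent. Given $A_i$, each $B_b$ avoids it with probability $(1-1/r)^r\ge1/4$. So property 1 fails with probability at most $W^2e^{-w/32}\le1/W$.

For a fixed choice of $r$ indices, $|A|$ depends on $r^2$ choices and has mean at least $(1-1/e)r^2$. Thus $\Pr\{|A|<r^2/2\}\le e^{-r^2/30}$. Given $A$ with $|A|\ge r^2/2$, the events $|A\cap B_b|<r/4$ are independent, each with probability at most $e^{-r/8}$. So property 2 fails with probability at most

$$W^{2r}\big(e^{-r^2/30}+W^re^{-r^2/8}\big).$$

This tends to zero, because $W^r\le e^{r^2/100}$. □

*Proof of the remaining assertions of Theorem 5.1.* The case $d<m-1$ follows from Lemma 5.2 and (3.4).

Let $d\ge m-1$. Since $\Gamma\ge1$, we may assume that $s$ exceeds a large absolute constant. Then $s=m\,d^{-1/m}\le m$. Put

$$W:=\lceil s\rceil,\quad r:=\lceil100\log W\rceil,\quad Q_0:=\lceil8000\,rm/s\rceil,$$

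$$w:=\min\{Q_0,W\},\quad Q:=w\lceil Q_0/w\rceil.$$

We have $r\le w$, $r^2\le m$ and $Q_0\le Q\le2Q_0\le m$. Moreover, either $w=W$ or $w=Q$.

Take the sets of Lemma 5.3. Extend $A_i$ periodically with period $W^2$, and $B_b$ with period $w$. Call distinct $i,j\in[m]$ *alike* if $i\equiv j\pmod{W^2}$.

*Step 1: the random network.* Call a map $\pi:[m]\to[Q]$ *admissible* if

- $A_i\cap B_{\pi(i)}=\emptyset$ for every $i$, and
- $|\pi(i)-\pi(j)|\ge W$ whenever $i$ and $j$ are alike.

Choose the values of $\pi$ one at a time. The first condition leaves at least $Q/8$ choices, and the second removes at most $(m/W^2)\,2W\le Q/16$. So there are at least $(Q/16)^m$ admissible maps. Let $\pi$ be uniform among them.

Put $\varphi(u):=\log(1+u/W)$ and $\kappa:=\sqrt{W/(8Qm)}$. In $E:=R^{r^2}\oplus R^m$, define

$$p(b):=\Big(\frac{1_{B_b}}{4Q\sqrt r},\ -\kappa\sum_{j=1}^m\varphi(|b-\pi(j)|)\,e_j\Big),\qquad X_i:=p(\pi(i)).$$

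All $X_i$ lie on the polygonal path $p(1),\dots,p(Q)$. The first component of this path has length at most $1/2$. The squared increments of the second component sum to at most

$$2m\kappa^2\int_0^\infty\varphi'(u)^2\,du=2m\kappa^2/W.$$

By Cauchy–Schwarz, its length is at most $\kappa\sqrt{2Qm/W}=1/2$. Thus $L(X)\le1$.

*Step 2: the dual tuples.* Fix $T$ and a planar order $\tau_1,\dots,\tau_m$ of $T$. Cut the order into consecutive blocks of size $r$, leaving fewer than $r$ indices over. Call a block *varied* if no two of its members are alike.

For a varied block $G$, put $A(G):=\bigcup_{i\in G}A_i$. Partition $A(G)$ into possibly empty sets $A_i'\subset A_i$ $(i\in G)$, and define

$$\xi_i':=\tfrac1r1_{A(G)}-1_{A_i'}\qquad(i\in G).$$

Outside the varied blocks put $\xi'_i:=0$. The sum of the $\xi_i'$ over a whole block is zero. Their sum over part of a block has all its $r^2$ entries in $[-1,1]$. An interval of the order cuts at most two blocks, so its sum has norm at most $2r$.

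Next put $u_k:=e_{\tau_k}-e_{\tau_{k+1}}$ for $1\le k<m$, $u_0=u_m:=0$, and $\xi''_{\tau_k}:=u_k-u_{k-1}$. These vectors sum to zero, and their sum over an interval has norm at most $2\sqrt2$. Clusters are intervals, so

$$\xi_i^T:=\big(\xi_i'/(4r),\ \xi_i''/6\big)$$

defines a member of $\Xi_T$. It does not depend on $\pi$.

For $i$ in a varied block $G$, admissibility gives

$$\xi'_i\cdot1_{B_{\pi(i)}}=\frac{|A(G)\cap B_{\pi(i)}|}r\ge0.$$

Call such an $i$ *rich* if $|A(G)\cap B_{\pi(i)}|\ge r/4$, and *poor* otherwise. Let $\nu$ be the number of rich indices, and put

$$\Delta_k:=|\pi(\tau_{k+1})-\pi(\tau_k)|,\qquad\Phi:=\sum_{k=1}^{m-1}\varphi(\Delta_k).$$

Summation by parts shows that the pairing of $\xi''$ with the second component of $X$ is $2\kappa\Phi$. Hence

$$\langle\xi^T,X\rangle\ge\frac{\nu}{64Qr^{3/2}}+\frac{\kappa\Phi}3\ge0.\tag{5.4}$$

Set

$$\Lambda:=\min\Big\{\frac m{64Qr^{5/2}},\ \frac{\kappa m}{3r^2}\Big\}.$$

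Since $Q=O(rm/s)$, $W\ge s$ and $r=O(\log s)$, the number $\Lambda$ is at least a positive absolute constant times $s/(\log s)^{7/2}$.

*Step 3: counting the exceptions.* Call an admissible $\pi$ *bad* if $\langle\xi^T,X\rangle<\Lambda$. By (5.4), a bad map has $\nu<m/r$ and $\Phi<m/r^2$.

A block that is not varied contains two indices whose $\pi$-values differ by at least $W$. Since $\varphi$ is increasing and subadditive, this block contributes at least $\log2>1/2$ to $\Phi$. Such blocks therefore contain at most $2m/r$ indices in all. Fewer than $r\le m/r$ indices are left over. Thus, for a bad map, the set $J$ of all indices that are not poor has size at most $4m/r$.

There are at most $2^m$ possibilities for $J$; fix one. Every bad map satisfies

$$1\le e^{2m-2\Phi}=e^{2m}\prod_{k=1}^{m-1}(1+\Delta_k/W)^{-2}.$$

We bound the number of bad maps with this $J$ by summing the right side over all maps for which the indices outside $J$ are poor.

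Given $\pi(\tau_k)$, the sum of $(1+\Delta_k/W)^{-2}$ over all values of $\pi(\tau_{k+1})$ is at most $1+2W\le3W$. If $\tau_{k+1}$ must be poor, Lemma 5.3 confines its value to fewer than $r$ residue classes modulo $w$. Within $[Q]$, each class either has spacing $W$ or consists of one point. Each therefore contributes at most $2\sum_{j\ge1}j^{-2}<4$, and the sum is at most $4r$.

There are at most $Q\le2^m$ choices for $\pi(\tau_1)$, and $(3W)^{4/r}\le2$. So the total number of bad maps is at most

$$2^m\,e^{2m}\,2^m\,(3W)^{4m/r}(4r)^m\le(240r)^m.$$

Consequently,

$$\Pr\{\langle\xi^T,X\rangle<\Lambda\}\le\Big(\frac{3840r}Q\Big)^m\le\Big(\frac s{2m}\Big)^m=\frac1{2^md}.$$

Lemma 5.2 gives $\Gamma(m,d)\ge\Lambda/3$, which completes the proof. □

**Remark 5.1.** The polyhedra $H_i$ are unbounded, but the lower bound in (5.1) also holds for polytopes. Intersect the $H_i$ with cubes increasing to $R^n$. The primal value stays at least one, and the projected value decreases to $L(P_NH)<3/\Lambda$ for each $N$ with $\dim N\le d$. By upper semicontinuity and compactness, one cube gives a value below $3/\Lambda$ for all these $N$ at once. We do not assert that these polytopes are disjoint.

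## 6. Concluding remark

For $m$ points, the Johnson–Lindenstrauss lemma and Kirszbraun's theorem preserve the Steiner length within a factor $1+\varepsilon$ in dimension $O(\varepsilon^{-2}\log m)$; see, for example, [2, Section 5.2]. That reduction uses a rescaled map, which may lengthen other networks. Weak duality, on the other hand, rests on maps that lengthen no network. Our lower bounds apply to every linear map of rank at most $d$ and operator norm at most one, since such a map is an orthogonal projection of rank at most $d$ followed by a contraction.

Two questions remain open. We have not determined the logarithmic factor in (5.1). Also, our examples lie in dimension of order $m\,t_m$. This is unavoidable in Theorem 4.3, but we do not know how small the ambient dimension can be in Theorem 5.1.

## References

[1] L. Babai, P. Frankl and J. Simon, *Complexity classes in communication complexity theory*, in Proc. 27th IEEE Symposium on Foundations of Computer Science, (1986), pp. 337–347.

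[2] S. Bartlmae, *Inapproximability of Euclidean Steiner tree*, arXiv:2611.24611, (2026).

[3] F. R. K. Chung and E. N. Gilbert, *Steiner trees for the regular simplex*, Bull. Inst. Math. Acad. Sinica, 4 (1976), pp. 313–325.

[4] E. N. Gilbert and H. O. Pollak, *Steiner minimal trees*, SIAM J. Appl. Math., 16 (1968), pp. 1–29.

[5] A. O. Ivanov and A. A. Tuzhilin, *The length of a minimal tree with a given topology: generalization of Maxwell formula*, arXiv:1101.2117, (2011).

[6] H. Kawasaki, *A duality theorem for a three-phase partition problem*, MHF Preprint Series 2005-31, Kyushu University, (2005).

[7] H. Kawasaki, *A duality theory based on triangular cylinders separating three convex sets in $R^n$*, MHF Preprint Series 2006-5, Kyushu University, (2006).

[8] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, (1991).

[9] A. Marchese and A. Massaccesi, *The Steiner tree problem revisited through rectifiable G-currents*, arXiv:1408.2696, (2014).

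[10] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics 1989, Cambridge University Press, (1989), pp. 148–188.
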